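# INCOMPARABLE KKT GUARANTEES OF THE RIEMANNIAN AND EUCLIDEAN AUGMENTED LAGRANGIAN METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safeguarded augmented Lagrangian method may penalize all equality constraints or keep some of them as a Riemannian manifold. We ask how this choice affects the guarantee that feasible limit points are KKT points for every objective function. We show that the dependence can be arbitrary. For any family of subsets of the equality constraints, we construct a polynomial system for which the guarantee holds exactly when the retained subset belongs to the family. The construction survives any positive rescaling of the constraints, and the failures occur along exact local minimizers of the subproblems. Thus neither the Riemannian nor the Euclidean method dominates the other, and deciding whether a good subset exists is NP-hard. We also delimit the lower constraint qualifications of Andreani, Couto, Ferreira, Haeser, and Prudente. Each of them already gives the guarantee for the Euclidean method. For analytic constraints, so does any condition under which lower-AKKT points are KKT points. When there are no inequality constraints, their lower-CRCQ, taken on a maximal independent set of constraints, is necessary as well as sufficient.

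**Key words.** safeguarded augmented Lagrangian method, lower-level constraints, constraint qualifications, embedded submanifold, error bound

**MSC codes.** 65K05, 90C30, 90C46, 90C60

## 1. Introduction.

This paper examines how much the global convergence theory of the augmented Lagrangian method can gain from treating equality constraints as a manifold. We consider the problem

$$\underset{q\in\mathbb R^n}{\text{Minimize}}\ f(q)\qquad\text{subject to}\qquad h(q)=0,\quad G(q)\le 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^t$, and $G:\mathbb R^n\to\mathbb R^m$ are of class $C^1$. Each subset $\mathcal S$ of $\mathcal T:=\{1,\dots,t\}$ determines a lower-level set

$$\mathbb M_{\mathcal S}:=\{q\in\mathbb R^n\mid h_\ell(q)=0,\ \ell\in\mathcal S\}$$

and a method whose subproblems minimize over $\mathbb M_{\mathcal S}$ the function

$$\mathbb L_\rho(q,\bar\eta,\bar\mu):=f(q)+\frac\rho2\sum_{\ell\notin\mathcal S}\Big(h_\ell(q)+\frac{\bar\eta_\ell}{\rho}\Big)^2+\frac\rho2\Big\|\Big[G(q)+\frac{\bar\mu}{\rho}\Big]_+\Big\|^2. \tag{1.2}$$

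The choice $\mathcal S=\varnothing$ gives the Euclidean method. A nonempty $\mathcal S$ with linearly independent gradients gives the Riemannian method of [16]; see also [14], and see [1] for lower-level constraints in general. We call $\mathcal S$ a *splitting*. We call it *reliable* at a feasible point $p$ if, whatever the objective, the method can accumulate at $p$ only when $p$ is a Karush–Kuhn–Tucker (KKT) point.

Building on [2], Andreani, Couto, Ferreira, Haeser, and Prudente [3] proved reliability of the Riemannian method under six *lower* strict constraint qualifications (lower-SCQs). These inspect the constraints only along $\mathbb M_{\mathcal S}$, and they are weaker than their Euclidean counterparts. In [3] this is presented as an advantage over the Euclidean method, and the approach is extended to other lower-level sets in [4]. On the Euclidean side, the strongest possible convergence statement is characterized in [5]. For constraints with locally Lipschitz gradients, the error bound is the weakest condition that guarantees bounded multiplier estimates [6]; see [13] for composite problems. A comparison of sufficient conditions, however, does not tell whether one method can be reliable where the other is not. We know of no earlier example in either direction.

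Our main result, Theorem 4.1, provides such examples and shows that the reliable splittings obey no general rule. Every family of subsets of $\mathcal T$ is the family of reliable splittings of a polynomial system of degree at most 21. Its equality constraints are coordinate functions and its feasible set is a half-plane. In particular, moving a single linear constraint into the manifold can create the convergence guarantee, and it can also destroy it. The result holds for every positive scaling of the constraints. The failing sequences consist of exact local minimizers of the subproblems, and they exist for every rule for choosing the safeguarded multipliers once the initial penalty parameter is large enough.

We also show that the conditions of [3] cannot produce such a separation. Under any of the six lower-SCQs, all splittings are reliable, including the Euclidean one (Theorem 3.1). This follows mostly from known arguments. For analytic constraints, the same conclusion holds under every strict constraint qualification for the lower approximate KKT (lower-AKKT) condition of [3] (Corollary 3.1), and analyticity cannot be relaxed to $C^\infty$. Finally, when $m=0$, the convergence theorem of [3] applied to a maximal splitting cannot be improved at all (Theorem 3.3).

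Subsection 1.1 fixes the notation, and section 2 recalls the algorithm and the constraint qualifications. Section 3 treats the situations in which the splitting is irrelevant. Section 4 contains the construction and its consequences, and section 5 concludes.

### 1.1. Notation and terminology.

We write $\varphi'$ for the Euclidean gradient, $\|\cdot\|$ for the Euclidean norm, and $[\cdot]_+$ for the componentwise positive part. The feasible set of (1.1) is $\Omega$, and $\mathcal A(p)$ is the set of indices of the inequalities active at $p$. Put

$$r(q):=(h(q),[G(q)]_+),\qquad \Phi(q):=\tfrac12\|r(q)\|^2,\qquad L(q,\eta,\mu):=f(q)+\eta^\top h(q)+\mu^\top G(q).$$

A point $p\in\Omega$ is a KKT point if $L'(p,\eta,\mu)=0$ for some $\eta\in\mathbb R^t$ and some $\mu\in\mathbb R^m_+$ that vanishes outside $\mathcal A(p)$. Here the gradient is taken in $q$.

A set $\mathcal S\subset\mathcal T$ is a *splitting at* $p\in\Omega$ if the vectors $h'_\ell(p)$, $\ell\in\mathcal S$, are linearly independent. In that case $\mathbb M_{\mathcal S}$ is an embedded submanifold near $p$, and the implicit function theorem gives

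$$\operatorname{dist}(q,\mathbb M_{\mathcal S})\le C\|h(q)\|\qquad\text{for all } q \text{ near } p. \tag{1.3}$$

For $q\in\mathbb M_{\mathcal S}$, let $\operatorname{Proj}_q$ be the orthogonal projection onto $\{d\mid h'_\ell(q)^\top d=0,\ \ell\in\mathcal S\}$, and set $\operatorname{grad}_{\mathcal S}\varphi(q):=\operatorname{Proj}_q\varphi'(q)$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the iteration, the penalty parameter, or the safeguarded multipliers chosen within their bounds.

## 2. Preliminaries.

### 2.1. The augmented Lagrangian method.

The following algorithm covers both Algorithms 2.1 and 2.2 of [3]. The choice of norm in Step 1 does not affect our results.

**Algorithm 2.1. The method AL($\mathcal S$).**

- **Step 0.** Fix $\tau\in[0,1)$, $\gamma>1$, $\rho_1>0$, bounds $\eta_{\min}<\eta_{\max}$ and $\mu_{\max}>0$, and tolerances $\epsilon_k\ge0$ with $\epsilon_k\to0$. Perform Steps 1–3 for $k=1,2,\dots$.
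- **Step 1.** Choose $\bar\eta^k_\ell\in[\eta_{\min},\eta_{\max}]$ for $\ell\notin\mathcal S$, and $\bar\mu^k\in[0,\mu_{\max}]^m$. Find $p^k\in\mathbb M_{\mathcal S}$ with $\|\operatorname{grad}_{\mathcal S}\mathbb L_{\rho_k}(p^k,\bar\eta^k,\bar\mu^k)\|\le\epsilon_k$.
- **Step 2.** Put $\eta^k_\ell:=\bar\eta^k_\ell+\rho_kh_\ell(p^k)$ for $\ell\notin\mathcal S$, and $\mu^k:=[\bar\mu^k+\rho_kG(p^k)]_+$.
- **Step 3.** Put $V_k:=\max\{\|h(p^k)\|_\infty,\|\mu^k-\bar\mu^k\|_\infty/\rho_k\}$. Take $\rho_{k+1}=\rho_k$ if $k=1$ or $V_k\le\tau V_{k-1}$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

A *run* is an infinite sequence generated in this way, with any admissible parameters.

**DEFINITION 2.1.** *A splitting $\mathcal S$ at $p\in\Omega$ is* reliable at $p$ *if, for every $C^1$ objective $f$ for which some run of* AL($\mathcal S$) *has $p$ as a limit point, $p$ is a KKT point of* (1.1).

Since $(\mu^k-\bar\mu^k)/\rho_k=\max\{G(p^k),-\bar\mu^k/\rho_k\}$, we have $\|r(p^k)\|_\infty\le V_k$. Hence Step 3 alone implies that

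$$\text{either }\rho_k\to\infty,\qquad\text{or } V_k\to0 \text{ and } r(p^k)\to0. \tag{2.1}$$

The next lemma collects standard estimates.

**LEMMA 2.1.** *Let $\mathcal S$ be a splitting at $p\in\Omega$, and let a run of* AL($\mathcal S$) *satisfy $\lim_{k\in K}p^k=p$. There are numbers $\eta_\ell^k$, $\ell\in\mathcal S$, such that for all large $k\in K$:*

(i) *$\|L'(p^k,\eta^k,\mu^k)\|\le\epsilon_k$, and $\mu_j^k=0$ for $j\notin\mathcal A(p)$;*

(ii) *$\|(\eta^k,\mu^k)\|\le C(1+\rho_k\|r(p^k)\|)$;*

(iii) *$\rho_k\|\operatorname{grad}_{\mathcal S}\Phi(p^k)\|\le C$.*

*Proof.* By Step 2,

$$|\eta^k_\ell-\rho_kh_\ell(p^k)|\le C\quad(\ell\notin\mathcal S),\qquad 0\le\mu^k_j-\rho_k[G_j(p^k)]_+\le\mu_{\max}. \tag{2.2}$$

Thus $\mathbb L'_{\rho_k}(p^k,\bar\eta^k,\bar\mu^k)-\rho_k\Phi'(p^k)$ is bounded on $K$. Together with Step 1, this gives (iii).

Write the component of $\mathbb L'_{\rho_k}(p^k,\bar\eta^k,\bar\mu^k)$ normal to $\mathbb M_{\mathcal S}$ as $-\sum_{\ell\in\mathcal S}\eta^k_\ell h'_\ell(p^k)$. This gives the first part of (i). Item (ii) follows from (2.2) and linear independence at $p$.

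Now let $G_j(p)<0$. If $\rho_k\to\infty$, then $\mu_j^k=0$ for large $k\in K$. Otherwise, $\max\{G_j(p^k),-\bar\mu_j^k/\rho_k\}\to0$ by (2.1). For large $k\in K$ the maximum is then attained by the second entry, and again $\mu^k_j=0$. ∎

We will use the following device to build runs.

**LEMMA 2.2.** *Suppose that a point $q(\rho)\in\mathbb M_{\mathcal S}\setminus\Omega$ is given for each $\rho\in\{\rho_1\gamma^i\mid i=0,1,\dots\}$. If $q(\rho)\to p$ and $\operatorname{grad}_{\mathcal S}(f+\rho\Phi)(q(\rho))\to0$ as $\rho\to\infty$, then some run of* AL($\mathcal S$) *converges to $p$.*

*Proof.* Take zero safeguarded multipliers and $p^k:=q(\rho_k)$. If $(\rho_k)$ were bounded, then $p^k$ would eventually equal a fixed infeasible point, contrary to (2.1). Hence $\rho_k\to\infty$, and the residuals in Step 1 can serve as the tolerances $\epsilon_k$. ∎

### 2.2. Constraint qualifications.

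The *error bound* holds at $p\in\Omega$ if there is $\kappa>0$ such that $\operatorname{dist}(q,\Omega)\le\kappa\|r(q)\|$ for all $q$ near $p$.

We refer to [3] for the constant rank conditions CRCQ, CPLD, RCRCQ, RCPLD, and CRSC, and for quasinormality (QN). The one fact that we need about them is the following.

**THEOREM 2.1** ([7, 8, 12, 17]). *For $C^1$ constraints in a Euclidean space, each of* CRCQ, CPLD, RCRCQ, *and* RCPLD *implies* CRSC. *Each of* CRSC *and* QN *implies the error bound.*

Let $\mathcal R$ be a splitting at $p$. By [3, Theorems 4.3–4.5 and 4.7], the six *lower-SCQs with respect to $\mathcal R$* are these six conditions imposed on the remaining constraints as functions on $\mathbb M_{\mathcal R}$, with $\operatorname{grad}_{\mathcal R}$ in place of the Euclidean gradient.

For instance, lower-CRCQ concerns the families formed by all the $h'_\ell$, $\ell\in\mathcal R$, together with any further gradients of equalities or active inequalities. It requires each such family that is linearly dependent at $p$ to remain so at nearby points of $\mathbb M_{\mathcal R}$.

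Following [3], $p\in\Omega$ is a *lower-AKKT point with respect to $\mathcal R$* if $L'(q^k,\eta^k,\mu^k)\to0$ for some points $q^k\in\mathbb M_{\mathcal R}$ with $q^k\to p$, some $\eta^k\in\mathbb R^t$, and some $\mu^k\in\mathbb R^m_+$ vanishing outside $\mathcal A(p)$.

## 3. The reach of the lower-SCQs.

We first show that a lower-SCQ for one splitting makes every splitting reliable. The passage from the error bound to bounded multipliers through a Polyak–Łojasiewicz inequality comes from [6]. We give it here on a manifold and for $C^1$ data.

**THEOREM 3.1.** *Let $p\in\Omega$.*

(i) *If one of the six lower-SCQs holds at $p$ with respect to some splitting, then the error bound holds at $p$.*

(ii) *If the error bound holds at $p$, then every splitting at $p$ is reliable at $p$. Moreover, the multiplier estimates are bounded along any subsequence of a run that converges to $p$.*

*Proof.* (i) Let $\mathcal R$ be the splitting, and let $\vartheta$ be a $C^1$ parametrization of $\mathbb M_{\mathcal R}$ around $p$. At each point, the gradient of $g\circ\vartheta$ is the image of $\operatorname{grad}_{\mathcal R}g$ under a linear isomorphism that does not depend on $g$. Hence the remaining constraints, composed with $\vartheta$, satisfy the corresponding Euclidean condition. By Theorem 2.1,

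$$\operatorname{dist}(\tilde q,\Omega)\le C\|r(\tilde q)\|\qquad\text{for }\tilde q\in\mathbb M_{\mathcal R}\text{ near }p.$$

For arbitrary $q$ near $p$, use (1.3) to choose $\tilde q\in\mathbb M_{\mathcal R}$ with $\|q-\tilde q\|\le C\|r(q)\|$. Since $r$ is locally Lipschitz, $\|r(\tilde q)\|\le C\|r(q)\|$. The triangle inequality gives the error bound.

(ii) Let $\mathcal S$ be a splitting at $p$, and let $q\in\mathbb M_{\mathcal S}\setminus\Omega$. Take a point $\bar q\in\Omega$ nearest to $q$ and put $d:=q-\bar q$. As $q\to p$, we have $\|d\|\le\kappa\|r(q)\|$ and, by continuity of the gradients,

$$h'_\ell(q)^\top d=h_\ell(q)+o(\|d\|),\qquad G'_j(q)^\top d\ge G_j(q)+o(\|d\|).$$

Therefore $\Phi'(q)^\top d\ge(1-o(1))\|r(q)\|^2$. The first relation, applied to $\ell\in\mathcal S$, also gives $\|d-\operatorname{Proj}_qd\|=o(\|d\|)$. Since $\|\Phi'(q)\|\le C\|r(q)\|$, we obtain $\operatorname{grad}_{\mathcal S}\Phi(q)^\top d\ge\frac12\|r(q)\|^2$ near $p$. Hence

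$$\|r(q)\|\le2\kappa\|\operatorname{grad}_{\mathcal S}\Phi(q)\|\qquad\text{for all }q\in\mathbb M_{\mathcal S}\text{ near }p.$$

By Lemma 2.1(ii) and (iii), the multiplier estimates are bounded. Passing to a limit in Lemma 2.1(i) shows that $p$ is a KKT point. ∎

One might hope to separate the two methods by weakening the lower-SCQs while still arguing through lower-AKKT points. For analytic constraints this is impossible, because the Euclidean method itself produces such points. The use of the Łojasiewicz inequality below follows an idea of [10].

**THEOREM 3.2.** *Assume that $h$ and $G$ are real analytic near $p\in\Omega$, and let $\mathcal S$ and $\mathcal R$ be splittings at $p$. If $p$ is a limit point of a run of* AL($\mathcal S$)*, then $p$ is a lower-AKKT point with respect to $\mathcal R$.*

*Proof.* The Łojasiewicz inequality [15] states that an analytic function $g$ with $g(0)=0$ satisfies $\|g'\|\ge c|g|^\theta$ near $0$ for some $\theta\in(0,1)$. Apply it, in an analytic chart of $\mathbb M_{\mathcal S}$, to the finitely many functions

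$$\Phi_{\mathcal J}:=\tfrac12\|h\|^2+\tfrac12\sum_{j\in\mathcal J}G_j^2,\qquad\mathcal J\subset\mathcal A(p),$$

and let $\theta$ be the largest of the exponents. At each $q$ near $p$, the function $\Phi$ has the same value and gradient as $\Phi_{\mathcal J}$ for $\mathcal J=\{j\mid G_j(q)>0\}$. Thus $\|\operatorname{grad}_{\mathcal S}\Phi\|\ge c\,\Phi^\theta$ on $\mathbb M_{\mathcal S}$ near $p$.

Let $\lim_{k\in K}p^k=p$. By Lemma 2.1(iii), along $K$ we have

$$\rho_k\Phi(p^k)\le C\,\Phi(p^k)^{1-\theta}\to0.$$

Use (1.3) to choose $q^k\in\mathbb M_{\mathcal R}$ with $\|q^k-p^k\|\le C\|r(p^k)\|$. The constraint gradients are Lipschitz near $p$, so Lemma 2.1(ii) gives

$$\|L'(q^k,\eta^k,\mu^k)-L'(p^k,\eta^k,\mu^k)\|\le\|f'(q^k)-f'(p^k)\|+C\big(1+\rho_k\|r(p^k)\|\big)\|r(p^k)\|.$$

The right-hand side tends to zero along $K$. Lemma 2.1(i) completes the proof. ∎

**COROLLARY 3.1.** *Let $h$ and $G$ be real analytic near $p\in\Omega$, and let $\mathcal R$ be a splitting at $p$. Suppose that, for every $C^1$ objective, $p$ is a KKT point whenever it is a lower-AKKT point with respect to $\mathcal R$. Then every splitting at $p$ is reliable at $p$.*

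The corollary is false for $C^\infty$ constraints.

*Example 1.* Let $\chi$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

$$g(x):=\sum_{i\ge1}2^{-i}\chi\big(i(i+1)x-i\big).$$

All the differentiated series converge uniformly, so $g$ is $C^\infty$. It is nondecreasing and vanishes for $x\le0$. For every integer $j\ge1$, we have $g(1/j)=2^{1-j}$ and $g'(1/j)=0$. In $\mathbb R^3$, consider

$$h_1:=z,\qquad G_1:=x-y^2,\qquad G_2:=g(x)+(1+y)z.$$

A lower-AKKT sequence at the origin with respect to $\{1\}$ satisfies

$$\partial_xf(q^k)+\mu_1^k+\mu_2^kg'(x_k)\to0,\qquad\partial_yf(q^k)-2y_k\mu_1^k\to0.$$

The first relation shows that $\partial_xf(0)\le0$ and that $(\mu_1^k)$ is bounded. The second then gives $\partial_yf(0)=0$. Hence the origin is a KKT point.

Now take $f=y$ and $\rho_1=\gamma=4$. For $\rho=4^j$, define $q(\rho)$ by

$$x=\frac1j,\qquad y=\frac1{\sqrt j},\qquad z=-\frac{(1+y)g(x)}{1+(1+y)^2}.$$

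These points are infeasible and tend to the origin, and

$$(f+\rho\Phi)'(q(\rho))=\Big(0,\ 1-\frac{4(1+y)}{(1+(1+y)^2)^2},\ 0\Big)\to0.$$

By Lemma 2.2, a Euclidean run converges to the origin. The origin is not a KKT point for this $f$, since every constraint has zero $y$-derivative there.

We next show that, for equality constraints, the theorem of [3] is optimal. By [6], the error bound is necessary for bounded multipliers when the gradients are locally Lipschitz. When $m=0$, it is necessary even for KKT limit points.

**THEOREM 3.3.** *Let $m=0$ and $p\in\Omega$. Let $\mathcal B\subset\mathcal T$ index a basis of the span of $h'_1(p),\dots,h'_t(p)$. The following statements are equivalent:*

(i) *Some splitting at $p$ is reliable at $p$.*

(ii) *$\Omega$ and $\mathbb M_{\mathcal B}$ coincide near $p$.*

(iii) *Lower-CRCQ holds at $p$ with respect to $\mathcal B$.*

(iv) *The error bound holds at $p$.*

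(v) *Every splitting at $p$ is reliable at $p$.*

*Proof.* Under (ii), each $h_i$ vanishes on $\mathbb M_{\mathcal B}$ near $p$. At those points $h'_i$ lies in the span of the $h'_\ell$, $\ell\in\mathcal B$, which gives (iii). Theorem 3.1 gives (iii)$\Rightarrow$(iv)$\Rightarrow$(v). Since $\varnothing$ is a splitting, (v) implies (i).

It remains to prove that (i) fails when (ii) fails. We approximate a limiting normal to $\Omega$ by penalization, a device familiar from the study of strict constraint qualifications [9].

Since $\Omega\subset\mathbb M_{\mathcal B}$, there are points $a^j\in\mathbb M_{\mathcal B}\setminus\Omega$ with $a^j\to p$. Let $b^j\in\Omega$ be nearest to $a^j$, and write $a^j-b^j=2\delta_jv^j$ with $\delta_j>0$ and $\|v^j\|=1$. Then $b^j\to p$, and we may assume that $v^j\to v$. Both $a^j$ and $b^j$ lie in $\mathbb M_{\mathcal B}$, so $h'_\ell(p)^\top v=0$ for $\ell\in\mathcal B$, and hence for all $\ell\in\mathcal T$. Consequently, $p$ is not a KKT point for $f(q):=-v^\top q$.

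Let $\mathcal S$ be any splitting at $p$, and put

$$f_j(q):=\frac{1}{2\delta_j}\|q-b^j-\delta_jv^j\|^2.$$

The midpoint of $a^j$ and $b^j$ has $b^j$ as its unique nearest point in $\Omega$. Thus $b^j$ is the unique minimizer of $f_j$ on $\Omega$. Let $q_j(\rho)$ minimize the coercive function $f_j+\rho\Phi$ on $\mathbb M_{\mathcal S}$. From

$$f_j(q_j(\rho))+\rho\Phi(q_j(\rho))\le f_j(b^j)$$

it follows that $q_j(\rho)\to b^j$ as $\rho\to\infty$.

Choose $\varrho_j\uparrow\infty$ such that $\|q_j(\rho)-b^j\|\le\delta_j/j$ for $\rho\ge\varrho_j$. Set $q(\rho):=q_j(\rho)$ for $\varrho_j\le\rho<\varrho_{j+1}$. Then $q(\rho)\to p$. For large $\rho$ we have $\operatorname{grad}_{\mathcal S}(f_j+\rho\Phi)(q(\rho))=0$, and therefore

$$\|\operatorname{grad}_{\mathcal S}(f+\rho\Phi)(q(\rho))\|\le\|v+f_j'(q(\rho))\|\le\|v-v^j\|+1/j\to0.$$

Since $\operatorname{grad}_{\mathcal S}f(q(\rho))\to-v\ne0$, we have $\Phi'(q(\rho))\ne0$ for large $\rho$, so $q(\rho)\notin\Omega$. By Lemma 2.2 with $\rho_1$ large, $\mathcal S$ is not reliable at $p$. ∎

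## 4. Separating the extrinsic and intrinsic approaches.

By section 3, a system on which the splitting matters must contain inequalities and must violate the error bound. We now construct polynomial systems on which reliability is any prescribed Boolean function of the splitting.

Let $t\ge1$. A *clause* is a pair $(\mathcal P,\mathcal N)$ of disjoint subsets of $\mathcal T$. A set $\mathcal S\subset\mathcal T$ *satisfies* the clause if $\mathcal P\cap\mathcal S\ne\varnothing$ or $\mathcal N\setminus\mathcal S\ne\varnothing$. This is the usual notion when the $\ell$th Boolean variable means "$\ell\in\mathcal S$".

Given clauses $(\mathcal P_i,\mathcal N_i)$, $i=1,\dots,s$, consider the following constraints on $q=(x,y,z,w)\in\mathbb R\times\mathbb R\times\mathbb R^t\times\mathbb R^t$, where $\ell$ ranges over $\mathcal T$:

$$\begin{aligned}
h_\ell&:=z_\ell=0,\\
G_0&:=x-3y^2\le0,\\
A_\ell&:=xy^{16}+z_\ell\le0,\\
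B_\ell&:=xy^{18}+z_\ell+w_\ell\le0,\\
W^\pm_\ell&:=\pm w_\ell\le0,\\
D_i&:=xy^{20}-(x-y^2)^2+\sum_{\ell\in\mathcal P_i}w_\ell+\sum_{\ell\in\mathcal N_i}z_\ell\le0,\qquad i=1,\dots,s.
\end{aligned} \tag{4.1}$$

Feasibility forces $z=w=0$. It then forces $x\le0$, through $A_1$ if $y\neq0$ and through $G_0$ if $y=0$. Conversely, all such points are feasible. Whatever the clauses, therefore,

$$\Omega=\{(x,y,0,0)\mid x\le0\}.$$

Every $\mathcal S\subset\mathcal T$ is a splitting at every feasible point. Inspection of the gradients at the origin shows that

$$0\text{ is a KKT point}\iff\partial_xf(0)\le0\ \text{ and }\ \partial_yf(0)=0. \tag{4.2}$$

This is exactly first-order stationarity over the half-plane $\Omega$. Hence the non-KKT limits constructed below are not local minimizers of the problem.

**THEOREM 4.1.** *Multiply each constraint in* (4.1) *by an arbitrary positive constant, and let $\mathcal S\subset\mathcal T$.*

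(i) *If $\mathcal S$ satisfies every clause, then $\mathcal S$ is reliable at every feasible point.*

(ii) *Suppose that $\mathcal S$ violates some clause. Let $f$ be any $C^1$ function with $\partial_yf(0)\ne0$, and fix $\eta_{\min},\eta_{\max},\mu_{\max}$. There is $\bar\rho>0$ with the following property. For every $\rho_1\ge\bar\rho$, all $\tau$, $\gamma$, and $(\epsilon_k)$, and every rule for choosing the safeguarded multipliers, some run of* AL($\mathcal S$) *consists of exact local minimizers of the subproblems and converges to the origin. The origin is feasible and is not a KKT point.*

The idea is as follows. At infeasible points, the values of $z$ and $w$ preferred by the penalty record which equalities are being penalized. If a clause is satisfied, these values make $D_i$ nonpositive. If it is violated, $D_i$ raises a thin ridge in the infeasibility measure along the parabola $x=y^2$. Behind the ridge lie local minimizers of the subproblems, which move to the origin as $\rho$ grows.

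Fix $\mathcal S$ and the scale factors. The symbols in (4.1) continue to denote the unscaled functions. Let $\omega(g)>0$ be the square of the factor multiplying the constraint $g$, and let $\sigma$ be the least of these numbers.

Write the points of the subspace $\mathbb M_{\mathcal S}$ as $(x,y,u)$, where $u:=((z_\ell)_{\ell\notin\mathcal S},w)$. Then $\operatorname{grad}_{\mathcal S}$ is the gradient in these variables. On $\mathbb M_{\mathcal S}$,

$$\Phi=\Phi_0+\tfrac12\omega(G_0)[G_0]_+^2+\tfrac12\sum_{i=1}^s\omega(D_i)[D_i]_+^2,$$

where $\Phi_0$ collects the terms of $h_\ell$, $A_\ell$, $B_\ell$, and $W^\pm_\ell$. Every term is convex in $u$. Because of the terms of $h_\ell$ and $W_\ell^\pm$, both $\Phi_0$ and $\Phi$ are $\sigma$-strongly convex in $u$, and $\Phi\ge\frac\sigma2\|u\|^2$. Put

$$\alpha_\ell:=\frac{\omega(A_\ell)}{\omega(A_\ell)+\omega(h_\ell)},\qquad\beta_\ell:=\frac{\omega(B_\ell)}{\omega(B_\ell)+\omega(W^-_\ell)},$$

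and fix $\delta\in(0,\frac12]$ such that $\delta^2\le\min\{\alpha_\ell,\beta_\ell\}$ for all $\ell$.

**LEMMA 4.1.** *For $|y|\le\delta$, the minimizer $u^*=u^*(x,y)$ of $\Phi_0(x,y,\cdot)$ is given by*

$$(z_\ell,w_\ell)=\begin{cases}(-\alpha_\ell[x]_+y^{16},\ 0),&\ell\notin\mathcal S,\\(0,\ -\beta_\ell[x]_+y^{18}),&\ell\in\mathcal S.\end{cases}$$

*The minimum value is*

$$\psi_0(x,y)=[x]_+^2y^{32}(\kappa_0+\kappa_1y^4),$$

*with constants $\kappa_0>0$ and $\kappa_1\ge0$. If $\mathcal S$ satisfies clause $i$, then $D_i(x,y,u^*)\le0$. Otherwise, $D_i(x,y,u^*)=xy^{20}-(x-y^2)^2$.*

*Proof.* If $x\le0$, then $\Phi_0(x,y,0)=0$ and all the assertions are immediate. Let $x>0$. By convexity, it suffices to check that the gradient in $u$ vanishes at the stated point.

For $\ell\notin\mathcal S$, we have $B_\ell=xy^{16}(y^2-\alpha_\ell)\le0$ and $w_\ell=0$, so the $w_\ell$-derivative is zero. The $z_\ell$-derivative is

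$$\big((1-\alpha_\ell)\omega(A_\ell)-\alpha_\ell\omega(h_\ell)\big)xy^{16}=0.$$

For $\ell\in\mathcal S$, the $w_\ell$-derivative is

$$\big((1-\beta_\ell)\omega(B_\ell)-\beta_\ell\omega(W_\ell^-)\big)xy^{18}=0.$$

Each $\ell$ contributes a positive multiple of $x^2y^{32}$ to the minimum value. Each $\ell\in\mathcal S$ also contributes a positive multiple of $x^2y^{36}$. This gives the formula for $\psi_0$.

All entries of $u^*$ are nonpositive. If $\ell\in\mathcal P_i\cap\mathcal S$, then

$$D_i\le xy^{20}+w_\ell=xy^{18}(y^2-\beta_\ell)\le0.$$

If $\ell\in\mathcal N_i\setminus\mathcal S$, then

$$D_i\le xy^{20}+z_\ell=xy^{16}(y^4-\alpha_\ell)\le0.$$

If the clause is violated, both sums in $D_i$ vanish. ∎

*Proof of Theorem* 4.1(i). We have $\operatorname{dist}(q,\Omega)\le[x]_++\|z\|+\|w\|$. Near a feasible point with $x<0$, the first term is zero. Near a feasible point with $y\ne0$, it is at most $y^{-16}([A_1]_++|z_1|)$. Thus the error bound holds at every feasible point other than the origin. By Theorem 3.1, only the origin needs attention.

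Let $p^k=(x_k,y_k,u^k)$ tend to the origin along a subsequence of a run. All statements below refer to large indices in this subsequence.

By Lemma 4.1, all the clause terms vanish at $u^*$, so $u^*$ also minimizes $\Phi(x,y,\cdot)$. Strong convexity and Lemma 2.1(iii) give

$$\|u^k-u^*(x_k,y_k)\|\le\sigma^{-1}\|\partial_u\Phi(p^k)\|\le C/\rho_k.$$

Since $u^*\le0$, it follows that

$$\max\{A_\ell(p^k),B_\ell(p^k)\}\le[x_k]_++C/\rho_k,\qquad D_i(p^k)\le C/\rho_k. \tag{4.3}$$

For an inequality $g$, let $\mu^k(g)\ge0$ be its multiplier estimate times its scale factor. This is the coefficient of $g'(p^k)$ in the gradient of the augmented Lagrangian. By (2.2),

$$0\le\mu^k(g)-\rho_k\omega(g)[g(p^k)]_+\le C. \tag{4.4}$$

Put $a_k:=\sum_\ell\mu^k(A_\ell)$, $b_k:=\sum_\ell\mu^k(B_\ell)$, and $e_k:=a_k+y_k^2b_k$. By (4.3) and (4.4), the numbers $\mu^k(D_i)$ are bounded, and

$$0\le e_k\le C(1+\rho_k[x_k]_+). \tag{4.5}$$

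The $x$- and $y$-derivatives of $D_i$ vanish at the origin. The $x$- and $y$-components of Step 1 therefore give

$$\partial_xf(p^k)+\mu^k(G_0)+y_k^{16}e_k\to0, \tag{4.6}$$

$$\partial_yf(p^k)-6y_k\mu^k(G_0)+x_ky_k^{15}(16a_k+18y_k^2b_k)\to0. \tag{4.7}$$

By (4.6), $\partial_xf(0)\le0$, and both $\mu^k(G_0)$ and $y_k^{16}e_k$ are bounded. In particular, the second term of (4.7) tends to zero.

The last term of (4.7) has modulus at most $18|x_k||y_k|^{15}e_k$. We bound it in two cases.

- If $0<x_k\le4y_k^2$, it is at most $72|y_k|\,y_k^{16}e_k\le C|y_k|$.
- Otherwise $[x_k]_+\le4[G_0(p^k)]_+$. By (4.4), $\rho_k[x_k]_+\le C\mu^k(G_0)\le C$. By (4.5), $e_k\le C$, so the term is again at most $C|y_k|$.

Hence (4.7) yields $\partial_yf(0)=0$. By (4.2), the origin is a KKT point. ∎

For part (ii) we first measure the ridge. Put

$$\psi(x,y):=\min_u\Phi(x,y,u),\qquad\hat x(y):=y^2+2y^{11}.$$

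For $0<y\le\delta$, we have $y^2<\hat x(y)\le\frac32y^2$.

**LEMMA 4.2.** *Suppose that $\mathcal S$ violates some clause. For $0\le y\le\delta$ and $y^2\le x\le2y^2$,*

$$\kappa_0y^{36}\le\psi(x,y)\le\Phi(x,y,0)\le Cy^{36}. \tag{4.8}$$

*At $x=\hat x=\hat x(y)$, the minimum defining $\psi$ is attained at $u^*$. Moreover, for all small $y>0$,*

$$\psi(y^2,y)-\psi(\hat x,y)\ge cy^{44},\qquad\psi(2y^2,y)-\psi(\hat x,y)\ge cy^{36}. \tag{4.9}$$

*Proof.* We always have $\psi\ge\psi_0$, which gives the first inequality of (4.8). In the stated region $G_0\le0$, and at $u=0$ every other constraint function is at most $2y^{18}$. This gives the rest of (4.8).

Since $(\hat x-y^2)^2=4y^{22}\ge\hat xy^{20}$, Lemma 4.1 shows that every $D_i$ is nonpositive at $(\hat x,y,u^*)$. Thus $\psi(\hat x,y)=\psi_0(\hat x,y)$, with the minimum attained at $u^*$. The second inequality of (4.9) follows from

$$\psi_0(2y^2,y)-\psi_0(\hat x,y)\ge\big(4-\tfrac94\big)\kappa_0y^{36}.$$

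Now let $x=y^2$, and let clause $i$ be violated. Then $D_i(x,y,u^*)=y^{22}$, and $D_i$ is $\sqrt t$-Lipschitz in $u$. With $d:=\|u-u^*(y^2,y)\|$, strong convexity of $\Phi_0$ gives

$$\Phi(y^2,y,u)\ge\psi_0(y^2,y)+\frac\sigma2\Big(d^2+\big[y^{22}-\sqrt t\,d\big]_+^2\Big)\ge\psi_0(y^2,y)+\frac{\sigma y^{44}}{2(1+t)}.$$

On the other hand, $\hat x^2-y^4\le5y^{13}$, so $\psi_0(\hat x,y)-\psi_0(y^2,y)\le Cy^{45}$. Together these estimates prove the first inequality of (4.9). ∎

*Proof of Theorem* 4.1(ii). The constraints are even in $y$, so we may assume that $\partial_yf(0)<0$. Let $\rho$ be large, let $\bar\eta$ and $\bar\mu$ be any multipliers within their bounds, and write $\Lambda:=\mathbb L_\rho(\cdot,\bar\eta,\bar\mu)$. Consider the compact set

$$U:=\{(x,y,u)\mid 0\le y\le\delta,\ \ y^2\le x\le2y^2,\ \ \|u\|\le1\}\subset\mathbb M_{\mathcal S}.$$

We will show that every minimizer of $\Lambda$ on $U$ is an interior point of $U$ relative to $\mathbb M_{\mathcal S}$. All thresholds on $\rho$ below are independent of $\bar\eta$ and $\bar\mu$.

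*Comparison of $\Lambda$ with $\psi$.* For real $g$ and $\nu\ge0$,

$$0\le\frac\rho2\Big[g+\frac\nu\rho\Big]_+^2-\frac\rho2[g]_+^2\le\nu[g]_++\frac{\nu^2}{2\rho}.$$

The equality terms in (1.2) are handled by expanding the square. On $U$ we also have $|f(x,y,u)-f(x,y,0)|\le C\|u\|\le C\sqrt\Phi$. Hence there is a constant $C_1$ such that, on $U$,

$$|\Lambda(x,y,u)-f(x,y,0)-\rho\Phi(x,y,u)|\le C_1\big(\sqrt{\Phi(x,y,u)}+1/\rho\big). \tag{4.10}$$

For $a\ge b\ge0$,

$$(\rho a^2-C_1a)-(\rho b^2-C_1b)\ge\rho(a-b)^2-C_1(a-b)\ge-\frac{C_1^2}{4\rho}.$$

Take $a=\sqrt\Phi$ and $b=\sqrt\psi$. Using (4.8) and (4.10), we obtain

$$\Lambda(x,y,u)\ge f(x,y,0)+\rho\psi(x,y)-C(y^{18}+1/\rho)\qquad\text{on }U. \tag{4.11}$$

For small $y>0$, the point $\hat q(y):=(\hat x,y,u^*(\hat x,y))$ belongs to $U$. Lemma 4.2 and (4.10) give

$$\Lambda(\hat q(y))\le f(\hat x,y,0)+\rho\psi(\hat x,y)+C(y^{18}+1/\rho). \tag{4.12}$$

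*Location of the minimizers.* Put $y_0:=\xi\rho^{-1/35}$, with $\xi>0$ fixed. By (4.8) and (4.10), as $\rho\to\infty$,

$$\Lambda(y_0^2,y_0,0)\le f(0)+\big(\partial_yf(0)+C\xi^{35}+o(1)\big)y_0,$$

where $C$ does not depend on $\xi$. Choosing $\xi$ small, we get $\min_U\Lambda\le f(0)-c\rho^{-1/35}$ for large $\rho$.

Let $q=(x,y,u)$ minimize $\Lambda$ on $U$. By (4.11), $\Lambda(q)\ge f(0)-C(y+1/\rho)$. Therefore, for large $\rho$,

$$y\ge c\rho^{-1/35}. \tag{4.13}$$

Since $f$ and $\Phi$ are bounded on $U$ and $\Lambda(q)\le f(0)$, (4.10) gives $\rho\Phi(q)\le C$. By (4.8) and the bound $\Phi\ge\frac\sigma2\|u\|^2$,

$$y^{36}+\|u\|^2\le C/\rho. \tag{4.14}$$

Thus $q\to0$ as $\rho\to\infty$, uniformly in $\bar\eta$ and $\bar\mu$. In particular, $0<y<\delta$ and $\|u\|<1$ for large $\rho$.

*Exclusion of the remaining boundary.* By (4.13), $\rho\ge cy^{-35}$. If $x=y^2$, then $|x-\hat x|=2y^{11}$, and (4.9), (4.11), and (4.12) give

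$$\Lambda(q)-\Lambda(\hat q(y))\ge c\rho y^{44}-C(y^{11}+y^{18}+1/\rho)\ge cy^9-Cy^{11}.$$

If $x=2y^2$, then $|x-\hat x|\le y^2$, and the same estimates give

$$\Lambda(q)-\Lambda(\hat q(y))\ge c\rho y^{36}-C(y^2+y^{18}+1/\rho)\ge cy-Cy^2.$$

By (4.14), both lower bounds are positive for large $\rho$. This contradicts the minimality of $q$. Hence there is $\bar\rho$ such that, for $\rho\ge\bar\rho$, the point $q$ is interior to $U$. It is then a local minimizer of $\Lambda$ on $\mathbb M_{\mathcal S}$, and $\operatorname{grad}_{\mathcal S}\Lambda(q)=0$.

*The run.* Start from $\rho_1\ge\bar\rho$. At iteration $k$, let $p^k$ be such a minimizer for $(\rho_k,\bar\eta^k,\bar\mu^k)$. This choice satisfies Step 1 for any tolerance. By (4.8) and (4.13), $\Phi(p^k)\ge c\rho_k^{-36/35}$, so (2.1) forces $\rho_k\to\infty$. Then (4.14) gives $p^k\to0$. By (4.2), the origin is not a KKT point. ∎

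The smallest instances already separate the two methods in both directions.

*Example 2.* In $\mathbb R^4$, impose

$$z=0,\qquad x-3y^2\le0,\qquad xy^{16}+z\le0,\qquad xy^{18}+z+w\le0,\qquad\pm w\le0,$$

together with one of the two constraints

$$\text{(a)}\quad xy^{20}-(x-y^2)^2+w\le0,\qquad\qquad\text{(b)}\quad xy^{20}-(x-y^2)^2+z\le0.$$

These correspond to the clauses $(\{1\},\varnothing)$ and $(\varnothing,\{1\})$.

With (a), the Riemannian method on the hyperplane $z=0$ is reliable at every feasible point, whereas the Euclidean method is not reliable at the origin. With (b), the roles are reversed. In both cases the failure occurs for the strongly convex objective $f=(x+1)^2+(y-1)^2+z^2+w^2$, whose only KKT point is $(-1,1,0,0)$.

*Remark 1.* Theorems 3.1 and 3.2 of [3] show that CRSC and QN pass from the ambient space to the manifold. System (b) shows that reliability itself does not. Hence no sufficient condition for reliability of the Riemannian method can cover all the systems on which the Euclidean method is reliable.

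**COROLLARY 4.1.** *Let $t\ge1$, and let $\mathcal F$ be any family of subsets of $\mathcal T$. There is a polynomial system in $\mathbb R^{2t+2}$, of degree at most 21 and with $t$ independent linear equalities, for which the splittings that are reliable at all feasible points are exactly the members of $\mathcal F$. This remains true after any positive rescaling of its constraints.*

*Proof.* For each subset $\mathcal R$ of $\mathcal T$ not in $\mathcal F$, take the clause $(\mathcal T\setminus\mathcal R,\mathcal R)$. A set $\mathcal S$ violates this clause if and only if $\mathcal S=\mathcal R$. Now apply Theorem 4.1. ∎

It is remarked at the end of [3, section 3] that a favorable representation of the constraints may be hard to identify in advance. For the choice of the manifold, this can now be made precise.

**COROLLARY 4.2.** *Given polynomial constraints of degree at most 21 with integer coefficients, for which the origin is feasible, it is NP-hard to decide whether some splitting is reliable at the origin. This holds even when the equalities are coordinate functions and the feasible set is a half-plane.*

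*Proof.* Take an instance of the NP-complete problem 3SAT [11], and discard the clauses that contain both a variable and its negation. The corresponding system (4.1) can be written down in polynomial time. By Theorem 4.1, its splittings that are reliable at the origin are exactly the satisfying assignments. ∎

## 5. Conclusions.

Under the lower-SCQs of [3], the Riemannian and Euclidean methods have the same KKT guarantee. For analytic constraints, weakening those conditions within the lower-AKKT framework does not change this. For problems without inequalities, lower-CRCQ on a maximal splitting is the exact condition for both methods. With inequalities and without the error bound, the methods do differ, and the reliable choices of the manifold can form any family of subsets.

These results concern feasible limit points and all runs that the algorithm permits. We do not claim that a particular inner solver selects the local minimizers of Theorem 4.1(ii). Nor do we address the practical advantages reported in [3], which involve infeasible iterates and the quality of local solutions. We have not tried to minimize the degree in (4.1), and we do not know whether a similar construction exists with quadratic constraints.
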